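# How Precisely Can the Performance of Support Vector Regression Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sifaou, Kammoun and Alouini gave exact high-dimensional formulas for the feasibility threshold of hard support vector regression (SVR) and for the risks of hard and soft SVR. These formulas involve the law of the noise, which must be learned from data. We determine how accurately they can be evaluated from $n=\lfloor\delta p\rfloor$ samples in dimension $p$. Suppose that the signal power and noise variance are known, and that the noise law is known up to an arbitrarily small contamination. The best attainable error is then $n^{-\alpha+o(1)}$, where
$$\alpha=\tfrac12\min\{1,\ R/R_{\rm opt}(\delta)\}.$$
Here $R$ is the SVR risk at the operating point being predicted, and $R_{\rm opt}(\delta)$ is the smallest risk that any estimator of the regression vector can reach from the available data. The result holds for all but countably many $\delta$, around any symmetric noise law satisfying mild conditions. Around Gaussian noise the exponent is explicit. For $\delta\le1$, the exponent of the feasibility threshold tends to zero as the signal-to-noise ratio grows, although the threshold does not depend on the signal.

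## I. Introduction

**Motivation.** The analysis in [1] reduces hard SVR (H-SVR) and soft SVR (S-SVR) with Gaussian features to scalar problems. Their inputs are the signal power $\beta^2$, the noise variance $\sigma^2$, and the shape of the noise distribution. Remark 5 of [1] proposes to estimate $\beta^2$ and $\sigma^2$ and insert them in the formulas.

This leaves the shape to be supplied. For ridge regression the shape is irrelevant, but the robustness of SVR comes from its dependence on it. When $n$ is proportional to $p$, residuals do not reveal the noise, because they also contain an estimation error of order one. We ask how much of the precision of [1] survives when the shape must be learned.

**Contributions.**

1. We prove a lower bound for estimating the feasibility threshold and the two risks, with fixed or optimally tuned hyperparameters. It applies to every estimator.
2. We construct an estimator with the same exponent.
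3. We compute the exponent in closed form around Gaussian noise.

The lower bound rests on a dichotomy that uses no structure of the posterior distribution of the regression vector. Either a subexponential number of small balls covers most of the posterior, and the vector can be estimated well, or close pairs of posterior draws are very rare on the uncovered part, and a second-moment argument applies. This gives the exact exponent without assuming log-concavity or a formula for $R_{\rm opt}$.

**Related works.** The parameters $\beta^2$ and $\sigma^2$ can be estimated at rate $n^{-1/2}$ for every $\delta>0$ [2], [3]. Consistent risk estimators are known for robust M-estimators fitted on the available sample or on subsamples [4], [5]. The instability of extrapolating population ridge curves is studied in [6], where the unknown is the spectrum of the signal.

The closest work is that of El Karoui and Purdom [7]. They recover the noise by deconvolving out-of-sample residuals, and our upper bound uses their idea. For independent observations blurred by a given Gaussian, deconvolution rates are classical. They are logarithmic for the distribution [8] and can be polynomial for very smooth functionals [9]. Those lower bounds do not apply in regression, where the blur depends on the fitted vector and the statistician need not use residuals at all. To our knowledge, the exact exponent in regression was not previously known, even around Gaussian noise.

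We also borrow the truncated second-moment method [10], the counting of complete bipartite subgraphs [11], and selection from a list by validation [12].

## II. Problem formulation

We observe $n=\lfloor\delta p\rfloor$ independent samples
$$y_i=\boldsymbol\beta_\star^T\mathbf x_i+\xi_i,\qquad \mathbf x_i\sim\mathcal N(0,\mathbf I_p),\qquad \|\boldsymbol\beta_\star\|=\beta>0,$$
and let $p\to\infty$. The noise is independent of the features and has a symmetric law $P$ with variance $\sigma^2>0$. The risk of $\mathbf w$ is $\|\mathbf w-\boldsymbol\beta_\star\|^2$.

H-SVR minimizes $\|\mathbf w\|^2$ subject to $|y_i-\mathbf w^T\mathbf x_i|\le\epsilon$ for all $i$. S-SVR minimizes $\frac12\|\mathbf w\|^2+\frac Cp\sum_i(|y_i-\mathbf w^T\mathbf x_i|-\epsilon)_+$. We wish to predict their behavior when trained on $\kappa p$ samples, where $\kappa$ may differ from $\delta$.

**The predictions of [1].** Let $Z_t=\xi+\sqrt t\,G$, with $\xi\sim P$ and $G\sim\mathcal N(0,1)$ independent. For $k\in(0,\infty]$, put
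$$\psi_k(z)=\operatorname{sign}(z)\min\{(|z|-\epsilon)_+,k\},$$
$$V_P(t,k)=\mathbb E\,\psi_k(Z_t)^2,\qquad A_P(t,k)=\mathbb P(\epsilon<|Z_t|<\epsilon+k).$$
In this notation, Theorems 1–3 of [1] read as follows. H-SVR is asymptotically feasible for $\kappa<\delta_\star(P)$ and infeasible for $\kappa>\delta_\star(P)$, where
$$1/\delta_\star(P)=\inf_{t>0}V_P(t,\infty)/t.\tag{1}$$
When feasible, its risk converges to $R_H(P)$, the value of $t=\gamma_1^2+\gamma_2^2$ at the solution of
$$\min\ \tfrac12\gamma_1^2+\tfrac12(\gamma_2-\beta)^2\quad\text{subject to}\quad\sqrt{\kappa V_P(t,\infty)}\le\gamma_1.\tag{2}$$
The risk of S-SVR converges to $R_S(P)$, the value of $t=\gamma_1^2+\gamma_2^2$ at the solution of
$$\min_{\gamma_1\ge0,\gamma_2}\ \sup_{\chi>0}\ \tfrac12\gamma_1^2+\tfrac12(\gamma_2-\beta)^2-\frac{\gamma_1\chi}2+\kappa\,\mathbb E\min_z\Big\{C(|z|-\epsilon)_++\frac{\chi(Z_t-z)^2}{2\gamma_1}\Big\},\tag{3}$$
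where $\gamma_1=0$ is understood by continuity. Our proofs use only the formulas (1)–(3).

**Targets.** Let $T(P)$ be one of the following quantities, and attach to it a risk level $R_T$ computed at a reference law $P_0$.

- *The threshold* $\delta_\star(P)$, for a fixed $\epsilon>0$. Here $R_T$ is the minimizer in (1) for $P_0$. This is the H-SVR risk at the edge of feasibility [1, Remark 4].
- *A risk* $\min_\epsilon R_H(P)$ or $\min_{\epsilon,C}R_S(P)$. The minimum is over a fixed compact set of positive hyperparameters, possibly a single point. Here $R_T=T(P_0)$.

**The best attainable risk.** Let $\boldsymbol\beta_\star$ be uniform on the sphere of radius $\beta$. Define $R_{\rm opt}(d)$ as the infimum of all $t$ for which some sequence of estimators, using $\lfloor dp\rfloor$ samples with noise $P_0$, satisfies
$$\mathbb P(\|\hat{\mathbf w}-\boldsymbol\beta_\star\|^2\le t)\to1.$$
Estimators may be randomized. Applying a uniformly random rotation to the features makes the same guarantee hold uniformly over fixed $\boldsymbol\beta_\star$. The function $R_{\rm opt}$ is nonincreasing, so it has at most countably many discontinuities.

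## III. Main results

**Assumption 1.**

- $P_0$ is symmetric, with variance $\sigma^2$ and finite fourth moment $M$.
- For every $\epsilon$ under consideration, $P_0(|\xi|>\epsilon)>0$ and $P_0(|\xi|=\epsilon)=0$. For the H-SVR risk we also require $\kappa<\delta_\star(P_0)$.
- $R_{\rm opt}$ is continuous at $\delta$.

The statistician knows $P_0$, $\beta$ and $\sigma$. The true law lies in the contamination neighborhood
$$\mathcal P(\rho)=\{P\text{ symmetric}:\ P\ge(1-\rho)P_0,\ \ \mathbb E_P\xi^2=\sigma^2,\ \ \mathbb E_P\xi^4\le M+1\}.$$
We always take $\rho>0$ small enough for $T$ to be defined on $\mathcal P(\rho)$. For an estimator $\hat T$, set
$$e_n(\hat T,\alpha,\rho)=\sup_{P\in\mathcal P(\rho),\ \|\boldsymbol\beta_\star\|=\beta}\mathbb P\big(|\hat T-T(P)|>n^{-\alpha}\big).$$
The critical exponent is
$$\alpha_T=\frac12\min\Big\{1,\frac{R_T}{R_{\rm opt}(\delta)}\Big\},\tag{4}$$
with $\alpha_T=1/2$ if $R_{\rm opt}(\delta)=0$.

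### A. General noise

**Theorem 1 (Lower bound).** *Under Assumption 1, let $\alpha>\alpha_T$. For every $\rho>0$ and every sequence of estimators, $\limsup_{p\to\infty}e_n(\hat T,\alpha,\rho)>0$.*

**Theorem 2 (Matching upper bound).** *Under Assumption 1, let $\alpha<\alpha_T$. There are $\rho>0$ and a sequence of estimators with $e_n(\hat T,\alpha,\rho)\to0$.*

**Remark 1 (Where the parametric exponent ends).** If $T$ is a risk and $\kappa\le\delta$, then SVR on a subsample competes in the definition of $R_{\rm opt}(\delta)$. Hence $\alpha_T=1/2$, also when $\delta<1$. The exponent drops exactly when the predicted risk is smaller than anything the present data can achieve.

**Remark 2 (Comparison with ridge regression).** The limiting ridge risk at any $\kappa$ depends on the model only through $\beta$ and $\sigma$. It can therefore be estimated at rate $n^{-1/2}$ by [2], [3]. Theorem 1 shows that SVR can be polynomially harder even when both parameters are given.

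### B. Gaussian noise

**Theorem 3.** *Let $P_0=\mathcal N(0,\sigma^2)$ and $D=(1-\delta)\beta^2-\sigma^2$. Theorems 1 and 2 hold for every $\delta>0$, with*
$$R_{\rm opt}(\delta)=\tfrac12\Big(D+\sqrt{D^2+4\beta^2\sigma^2}\Big).\tag{5}$$
*Moreover, for $\alpha>\alpha_T$, every sequence of estimators has $\liminf e_n(\hat T,\alpha,\rho)\ge1/2$.*

Expression (5) is the optimal ridge risk, whose minimaxity over spheres is due to Dicker [13].

**Remark 3 (A strong signal hides the threshold).** For $T=\delta_\star$, neither $T$ nor $R_T$ depends on $\beta$. If $\delta\le1$, however, (5) diverges as $\beta\to\infty$, so $\alpha_T\to0$. For $\delta<1$,
$$\alpha_T\sim\frac{R_T}{2(1-\delta)\beta^2}.$$
Thus no positive exponent is valid for all signal-to-noise ratios.

## IV. Numerical illustration

Take Gaussian $P_0$ and $\sigma=\epsilon=1$, as in Fig. 2 of [1]. With $x=(1+t)^{-1/2}$, stationarity in (1) becomes
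$$2x\,\mathbb P(G>x)=e^{-x^2/2}/\sqrt{2\pi}.$$
This gives $x\approx0.612$, $R_T\approx1.670$ and $\delta_\star\approx1.850$. Evaluating (4) and (5) gives the following exponents for the threshold.

| | $\beta^2=1$ | $\beta^2=4$ | $\beta^2=10$ | $\beta^2=100$ |
|---|---|---|---|---|
| $\delta=0.5$ | 0.5 | 0.326 | 0.145 | 0.016 |
| $\delta=1$ | 0.5 | 0.5 | 0.309 | 0.088 |
| $\delta=1.5$ | 0.5 | 0.5 | 0.5 | 0.442 |

## V. Conclusion

The accuracy with which the formulas of [1] can be evaluated is governed by the ratio of the risk being predicted to the best risk currently attainable. We have determined the exponent but not the subpolynomial factors. The estimator of Theorem 2 is not computationally efficient, and for non-Gaussian $P_0$ we have not computed $R_{\rm opt}$. Related Bayes-risk formulas are available in [14].

## Appendix A. Sensitivity of the predictions to the noise

Throughout, $c$ and $K$ denote positive constants independent of $n$ and of the laws in $\mathcal P(\rho)$.

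**A fixed-point form of the risks.** Fix the hyperparameters and write $R$ for $R_H$ or $R_S$. For H-SVR put $k_P(t)=\infty$. For S-SVR let $k_P(t)\in(0,C)$ be the unique root of
$$k/C+\kappa A_P(t,k)=1.\tag{6}$$
Define
$$\Psi_P(t)=\kappa V_P(t,k_P(t))+\beta^2\big(1-\kappa A_P(t,k_P(t))\big)^2.$$
Call $t>0$ *admissible* for $P$ if $\Psi_P(t)=t$ and $a:=\kappa A_P(t,k_P(t))<1$.

**Lemma 1.** *An admissible point equals $R(P)$ and satisfies $\Psi_P'(t)<1$. The law $P_0$ has an admissible point.*

*Proof.* Problem (2) is convex, and $\partial_tV_P(t,\infty)=A_P(t,\infty)$. At a point with $\gamma_1>0$, its Karush–Kuhn–Tucker conditions force a positive multiplier $\mu$. They read
$$\gamma_1^2=\kappa V_P,\qquad\gamma_1=\mu(1-a),\qquad\gamma_2=\beta(1-a),$$
and their solutions correspond exactly to admissible points. For $P_0$, all feasible points have $\gamma_1>0$, and $\kappa<\delta_\star(P_0)$ gives Slater's condition. Hence a solution exists.

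In (3), change variables from $\chi$ to $k=C\gamma_1/\chi$ and put $H_k(z)=\int_0^z\psi_k$. The objective becomes
$$\tfrac12\gamma_1^2+\tfrac12(\gamma_2-\beta)^2+\frac Ck\Big(\kappa\,\mathbb EH_k(Z_t)-\tfrac12\gamma_1^2\Big).$$
We have $\partial_k(H_k/k)=-\psi_k^2/(2k^2)$ and $\partial_{\gamma_j}\mathbb EH_k(Z_t)=\gamma_jA_P$. Stationarity therefore means
$$\gamma_1^2=\kappa V_P,\qquad k=C(1-a),\qquad\gamma_2=\beta(1-a).$$
The objective in (3) is strictly convex in $(\gamma_1,\gamma_2)$ and concave in $\chi$. So an admissible point gives a saddle point and equals $R_S(P)$.

For existence, note that $\beta^2k_{P_0}(t)^2/C^2\le\Psi_{P_0}(t)\le\kappa C^2+\beta^2$. Since $P_0(|\xi|=\epsilon)=0$, equation (6) keeps $k_{P_0}(t)$ away from zero as $t\to0$. The intermediate value theorem gives a fixed point, and (6) gives $a<1$.

It remains to bound the derivative. At an admissible point, abbreviate $\psi=\psi_k(Z_t)$ and $\psi'=\psi_k'(Z_t)\in\{0,1\}$, and set
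$$u=\kappa\,\mathbb E[\psi^2\psi']/t,\qquad v=\kappa\,\partial_tV_P=\kappa\,\mathbb E[G\psi\psi']/\sqrt t.$$
Integration by parts and the fixed-point equation give
$$v=a-\kappa k\,\partial_kA_P<1,\qquad(1-u)t=\kappa k^2\,\mathbb P(|Z_t|>\epsilon+k)+\beta^2(1-a)^2.$$
The terms containing $k$ are absent when $k=\infty$. In particular, $0<u<1$.

For S-SVR, (6) gives $k_P'(t)=-k\kappa\,\partial_tA_P/(1-v)$. Also, the $k$-derivative of $\kappa V_P+\beta^2k^2/C^2$ is $2(1-u)t/k$. Thus
$$\Psi_P'(t)=v+\frac{1-u}{1-v}\,(-2t\kappa\,\partial_tA_P).$$
For H-SVR the same formula follows by direct differentiation, with $v=a$.

Differentiating $A_P=\mathbb E[G\psi]/\sqrt t$ and applying the Cauchy–Schwarz inequality yields
$$-2t\kappa\,\partial_tA_P=a-\kappa\,\mathbb E[G^2\psi']\le a-v^2/u<1-v^2/u.$$
Finally, $(1-u)(1-v^2/u)=(1-v)^2-(u-v)^2/u\le(1-v)^2$. Hence $\Psi_P'(t)<1$. ∎

For two laws $P,P'$, write $\Delta V=V_{P'}-V_P$ and $\Delta A=A_{P'}-A_P$.

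**Lemma 2.** *For small $\rho$ and $P,P'\in\mathcal P(\rho)$, the following statements hold uniformly over the hyperparameters.*

*(i) We have $R(P)\to R(P_0)$ uniformly as $\rho\to0$. With $s=R(P)$ and $k=k_P(s)$,*
$$R(P')-R(P)=\lambda_1\Delta V(s,k)-\lambda_2\Delta A(s,k)\quad\text{for some }\lambda_1,\lambda_2\in[c,K].\tag{7}$$
*For S-SVR, $k\in[c,C]$.*

*(ii) The infimum in (1) has a unique minimizer $s(P)$, and $s(P)\to s(P_0)\in(0,\infty)$ uniformly as $\rho\to0$. Moreover, $1\le\delta_\star(P)\le K$ and*
$$1/\delta_\star(P')-1/\delta_\star(P)\le\Delta V(s(P),\infty)/s(P).\tag{8}$$

*Proof.* Write $P=(1-\rho)P_0+\rho Q$, where $Q$ has variance $\sigma^2$. By Gaussian smoothing, $V_Q$, $A_Q$ and their derivatives are bounded on compact sets of positive $(t,k,\epsilon)$, uniformly in $Q$. The same holds for $k=\infty$. So $V_P$, $A_P$, $\Psi_P$ and the root of (6) converge locally in $C^1$ to their values at $P_0$.

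(i) By Lemma 1, there is an interval around $R(P_0)$ on which, for small $\rho$, the function $t-\Psi_P(t)$ changes sign and has derivative in $[c,K]$, while $a\le1-c$. Its zero is $R(P)$. This proves the convergence, and also
$$R(P')-R(P)=\lambda\,\big(\Psi_{P'}(s)-\Psi_P(s)\big),\qquad\lambda\in[c,K].$$
For H-SVR, the last difference is $\kappa\Delta V-\beta^2\kappa(2-\kappa A_P-\kappa A_{P'})\Delta A$.

For S-SVR, let $k'=k_{P'}(s)$. The mean value theorem, with derivatives taken at intermediate points, gives
$$k'-k=-\frac{\kappa\,\Delta A}{1/C+\kappa\,\partial_kA_{P'}},$$
$$\Psi_{P'}(s)-\Psi_P(s)=\kappa\Delta V+(k'-k)\Big(\kappa\,\partial_kV_{P'}+\frac{\beta^2(k+k')}{C^2}\Big).$$
Both $k$-derivatives are nonnegative and bounded, so (7) follows. All these bounds persist in a neighborhood of the given hyperparameters, and compactness makes them uniform.

(ii) With $x=t^{-1/2}$, the ratio in (1) equals $F_P(x)=\mathbb E(|G+x\xi|-x\epsilon)_+^2$. The integrand is convex in $x\ge0$. On the event $\{G>0,\xi>\epsilon\}$, which has positive probability, it is a strictly convex quadratic. Hence $F_P$ is strictly convex and tends to infinity. Also $F_P(0)=1$ and $F_P'(0)=-2\epsilon\,\mathbb E|G|<0$.

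So $F_P$ has a unique minimizer, which is positive, and its minimum lies in $(0,1)$. Locally uniform convergence of these convex functions gives convergence of minimizers and minima. Inequality (8) follows by using $s(P)$ in the infimum for $P'$. ∎

**Fourier form.** Let $\varphi_P$ be the characteristic function of $P$. Put $S_k(\nu)=\sin\nu(\epsilon+k)-\sin\nu\epsilon$ and $S_\infty(\nu)=-\sin\nu\epsilon$. For $P,P'\in\mathcal P(\rho)$,
$$\Delta A(s,k)=\int_0^\infty a_k\,(\varphi_{P'}-\varphi_P)\,e^{-s\nu^2/2}d\nu,\qquad\Delta V(s,k)=\int_0^\infty v_k\,(\varphi_{P'}-\varphi_P)\,e^{-s\nu^2/2}d\nu,\tag{9}$$
where
$$a_k(\nu)=\frac{2S_k(\nu)}{\pi\nu},\qquad v_\infty(\nu)=-\frac{4S_\infty(\nu)}{\pi\nu^3},\qquad|v_k(\nu)|\le\frac{8k}{\pi\nu^2}\quad(k<\infty).\tag{10}$$
The formula for $\Delta A$ is Fourier inversion. For $\Delta V$, insert
$$(|z|-b)_+=\frac2\pi\int_0^\infty\frac{(1-\cos\nu z)\cos\nu b}{\nu^2}\,d\nu$$
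into the identities
$$\psi_\infty(z)^2=z^2-2\int_0^\epsilon(|z|-b)_+\,db,\qquad\psi_k(z)^2=2\int_\epsilon^{\epsilon+k}\big[(|z|-b)_+-(|z|-\epsilon-k)_+\big]db.$$
The term $z^2$ cancels because the two laws have the same variance. For the values of $k$ in Lemma 2, all kernels in (10) are bounded by $K(1+\nu^{-2})$.

## Appendix B. Proof of Theorem 1

### A. Two noise laws

Set
$$L=2\lceil\log^2n\rceil,\qquad h=L^{-10},\qquad\eta=64L^3h/\sigma^2-4Lh.$$
Thus $\eta\asymp L^{-7}$. For large $n$, define
$$P_n=(1-\eta)P_0+f(x)\,dx,\qquad f=h\,\mathbf 1_{[-4L,4L]}+\frac{\eta-8Lh}{2\sigma}\,\mathbf 1_{[-\sigma,\sigma]}.$$
The choice of $\eta$ makes the variance exactly $\sigma^2$, and the fourth moment is $M+o(1)$.

Given a large frequency $\omega$, choose $b\in[1,2]$ with $b\omega\in\pi\mathbb Z$. Let $w$ be the density of a sum of $L$ independent uniform variables on $[-b,b]$, and put $g(x)=w(x)\cos\omega x$. Then $|g|\le1/2$ and $g$ is supported in $[-2L,2L]$. The Fourier transforms are
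$$\hat w(\nu)=\Big(\frac{\sin b\nu}{b\nu}\Big)^L\ge0,\qquad\hat g(\nu)=\tfrac12\big(\hat w(\nu-\omega)+\hat w(\nu+\omega)\big)\ge0.$$
For fixed $\zeta\in(0,1]$ and large $n$ and $\omega$,
$$\hat g(\nu)\ge\tfrac14\ \text{ if }|\nu-\omega|\le1/L,\qquad\hat g(\nu)\le e^{-cL}\min\{1,\nu^2\}\ \text{ if }\nu\ge0,\ |\nu-\omega|\ge\zeta.\tag{11}$$
For $\nu\le1$, the second bound uses $|\sin b(\nu\pm\omega)|=|\sin b\nu|$, which gives $\hat g(\nu)\le(\nu/(\omega-1))^L$. For $\nu>1$, it uses $\sup_{|x|\ge\zeta}|\sin x/x|<1$.

Since $\hat g$ vanishes to order $L$ at zero, the moments of $g$ of orders $0,\dots,L-1$ vanish. For $\tau\in(0,1]$, put
$$P_n'=P_n+\tau h\,g(x)\,dx.$$
Both $P_n$ and $P_n'$ belong to $\mathcal P(\eta)$, and hence eventually to any fixed $\mathcal P(\rho)$.

### B. The targets are separated

**Lemma 3.** *There is a constant $B$ with the following property. If $\Omega\to\infty$ and $\Omega=O(\sqrt{\log n})$, one can choose $\omega\in[\Omega,\Omega+B]$ so that*
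$$|T(P_n')-T(P_n)|\ge\tau\,n^{-o(1)}e^{-R_T\Omega^2/2}.$$

*Proof.* For a risk, fix hyperparameters attaining $T(P_n)$, and let $s=T(P_n)$ and $k=k_{P_n}(s)$. For the threshold, let $s=s(P_n)$ and $k=\infty$. These choices do not depend on $\omega$, and $s\to R_T$ by Lemma 2.

If $B$ is large enough, every interval of length $B$ contains a point $\omega$ with $S_k(\omega)\ge1/5$. This is clear for $k=\infty$. For $k\in[c,C]$, the averages of $S_k$ and $S_k^2$ over the interval are $O(1/B)$ and $1+O(1/B)$. Since $|S_k|\le2$, the average of $(S_k)_+$ is at least $1/4-O(1/B)$.

Choose such an $\omega$. Then $S_k\ge1/10$ on $[\omega-\zeta,\omega+\zeta]$ for a constant $\zeta\in(0,1]$.

By (7)–(9), on passing from $P_n$ to $P_n'$, the signed change in the minimized risk, or in $1/\delta_\star$, is at most
$$\tau h\int_0^\infty J(\nu)\,\hat g(\nu)\,e^{-s\nu^2/2}d\nu.$$
Here $J=\lambda_1v_k-\lambda_2a_k$ for a risk, and $J=v_\infty/s$ for the threshold. In both cases, (10) gives $J\le-c\omega^{-3}$ on $[\omega-\zeta,\omega+\zeta]$. By (11), the integral is at most
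$$-c\,\omega^{-3}L^{-1}e^{-s(\omega+1)^2/2}+Ke^{-cL}.$$
The last term is smaller than every power of $1/n$. Since $s(\omega+1)^2=R_T\Omega^2+o(\log n)$ and $\delta_\star\ge1$, the lemma follows. ∎

### C. The posterior has few close pairs

From now on, $\boldsymbol\beta_\star$ is uniform on the sphere. Fix $0<t<R_{\rm opt}(\delta)$. For a set $U$, write
$$\mathcal C(U)=\{(\mathbf v,\mathbf v')\in U^2:\ \|\mathbf v-\mathbf v'\|^2\le2t\}.$$

**Lemma 4.** *Let $\pi_0$ be the posterior given a set $\mathcal D_0$ of $n$ samples with noise $P_0$. There is a set $U$, depending only on $\mathcal D_0$, such that*
$$\limsup_{p\to\infty}\mathbb P(\boldsymbol\beta_\star\in U)>0,\qquad\pi_0^{\otimes2}(\mathcal C(U))\le e^{-cn/L}\ \text{ for large }n.$$

*Proof.* By continuity, choose $d>\delta$ and $t<t_1<t_2<R_{\rm opt}(d)$. Enumerate the open balls of radius $\sqrt{t_1}$ with rational centers, and start with $U$ equal to the sphere. While some ball meets $U$ in posterior mass at least $e^{-n/L}$, remove the first such ball from $U$. The process stops after at most $e^{n/L}$ steps.

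If $\boldsymbol\beta_\star\notin U$, one of the removed centers has risk below $t_1$. Apply Lemma 6 to these centers with $\lfloor dp\rfloor-n$ further samples. We obtain an estimator from $\lfloor dp\rfloor$ samples with
$$\mathbb P(\|\hat{\mathbf w}-\boldsymbol\beta_\star\|^2\le t_2)\ge\mathbb P(\boldsymbol\beta_\star\notin U)-o(1).\tag{12}$$
The left side cannot tend to one, which proves the first claim.

Choose an integer $\ell\ge2$ with $t\ell^2/(\ell-1)^2<t_1$. Every closed ball of radius $\sqrt t\,\ell/(\ell-1)$ lies in one of the enumerated balls, so it meets $U$ in mass below $e^{-n/L}$. Lemma 7 gives the second claim. ∎

### D. The two laws cannot be reliably distinguished

**Lemma 5.** *Let $\tau=1$ and $1+\sqrt{(\log n)/t}\le\omega=O(\sqrt{\log n})$. For any test between the noise laws $P_n$ and $P_n'$ based on the $n$ regression samples, the two error probabilities sum to at least $\mathbb P(\boldsymbol\beta_\star\in U)-o(1)$.*

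*Proof.* **Splitting the observations.** Let $q$ be the uniform density on $[-3L,3L]$, let $\theta=6Lh$, and let $g^\circ$ be the $6L$-periodic extension of $g$. For $|u|\le L$,
$$f(y-u)=\theta q(y)+(\eta-\theta)W_u(y),\qquad h\,g(y-u)=\theta q(y)\,g^\circ(y-u).$$
The first identity defines a probability density $W_u$. For large $n$, it is supported in $[-5L,5L]$ and bounded by $1/\sigma$. For $|u|>L$, set $W_u=W_0$.

Give each sample an independent label, and draw its response as follows, with $u=\boldsymbol\beta_\star^T\mathbf x_i$.

| Label | Probability | First hypothesis | Second hypothesis |
|---|---|---|---|
| clean | $1-\eta$ | $P_0$ shifted by $u$ | the same |
| auxiliary | $\eta-\theta$ | $W_u$ | the same |
| informative | $\theta$ | $q(y)$ | $q(y)(1+g^\circ(y-u))$ |

When all $|\boldsymbol\beta_\star^T\mathbf x_i|\le L$, the unlabeled responses have exactly the required conditional laws. So these experiments differ from the true ones by at most $n\,\mathbb P(\beta|G|>L)=o(1)$ in total variation.

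We help the tester by revealing the labels and by adding clean samples until there are $n$ of them. These form $\mathcal D_0$. Condition on the labels. With probability $1-o(1)$, at most $2\eta n$ samples are not clean, and we work on this event.

**The auxiliary samples.** Let $\mathcal D$ consist of $\mathcal D_0$ and the auxiliary samples. The law of $(\boldsymbol\beta_\star,\mathcal D)$ is the same under both hypotheses. The posterior $\pi$ given $\mathcal D$ satisfies
$$\frac{d\pi}{d\pi_0}(\mathbf v)=\frac{\Lambda(\mathbf v)}{\int\Lambda\,d\pi_0},\qquad\Lambda(\mathbf v)=\prod_{i\text{ auxiliary}}10L\,W_{\mathbf v^T\mathbf x_i}(y_i)\le(10L/\sigma)^{2\eta n}.$$
Given $\mathcal D_0$ and the auxiliary features, the denominator is the density of the auxiliary responses relative to independent uniform variables on $[-5L,5L]$. It is therefore below $1/n$ with probability at most $1/n$.

Outside that event, $\pi\le e^{o(n/L)}\pi_0$, because $\eta\asymp L^{-7}$. Lemma 4 then gives, with a smaller $c$,
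$$\pi^{\otimes2}(\mathcal C(U))\le e^{-cn/L}.\tag{13}$$

**The informative samples.** Let their number be $m\le2\eta n$. Under the first hypothesis they are independent of $(\boldsymbol\beta_\star,\mathcal D)$ and have law $\mathbb Q=(\mathcal N(0,\mathbf I_p)\otimes q)^{\otimes m}$. Under the second, their density relative to $\mathbb Q$, given $\mathcal D$, is $\int Y_{\mathbf v}\,d\pi(\mathbf v)$, where
$$Y_{\mathbf v}=\prod_{i\text{ informative}}\big(1+g^\circ(y_i-\mathbf v^T\mathbf x_i)\big).$$
The Fourier coefficients of $g^\circ$ are $c_j=\hat g(\nu_j)/(6L)$, at the frequencies $\nu_j=j\pi/(3L)$, and $c_0=0$. Integrating first in $y_i$ and then in $\mathbf x_i$ gives
$$\mathbb E_{\mathbb Q}Y_{\mathbf v}=1,\qquad\mathbb E_{\mathbb Q}Y_{\mathbf v}Y_{\mathbf v'}=\Big(1+\sum_{j\in\mathbb Z}|c_j|^2e^{-\nu_j^2\|\mathbf v-\mathbf v'\|^2/2}\Big)^m.$$
By Parseval's identity, $\sum_j|c_j|^2\le1$. If $\|\mathbf v-\mathbf v'\|^2>2t$, then (11) bounds the sum in parentheses by
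$$e^{-t(\omega-1)^2}+\sum_{|\nu_j|<\omega-1}|c_j|^2\le\frac2n.$$

Put $Y=\int_UY_{\mathbf v}\,d\pi(\mathbf v)$. Then $\mathbb E_{\mathbb Q}Y=\pi(U)$, and (13) gives
$$\operatorname{Var}_{\mathbb Q}Y\le(e^{2m/n}-1)+2^me^{-cn/L}=o(1).$$
The likelihood ratio is at least $Y$. Given $\mathcal D$, the errors of any test therefore sum to at least
$$\mathbb E_{\mathbb Q}\min\{1,Y\}\ge\pi(U)-o(1).$$
Averaging over $\mathcal D$ finishes the proof, since $\mathbb E\,\pi(U)=\mathbb P(\boldsymbol\beta_\star\in U)$. ∎

### E. Concluding

If $|T(P_n')-T(P_n)|>2n^{-\alpha}$, choosing the target value nearer to $\hat T$ gives a test whose errors sum to at most $2e_n(\hat T,\alpha,\rho)$. Since $\alpha>\alpha_T$, one of the following cases holds.

*First case: $\alpha>1/2$.* Take $\tau=n^{-1/2}$ and $\Omega=(\log n)^{1/4}$. Lemma 3 gives separation at least $n^{-1/2-o(1)}$. On the other hand, $\chi^2(P_n'\|P_n)\le\tau^2h\int g^2=o(1/n)$. The two data laws are thus $o(1)$ apart in total variation, and $\liminf e_n\ge1/2$.

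*Second case: $R_{\rm opt}(\delta)>0$ and $\alpha>R_T/(2R_{\rm opt}(\delta))$.* Choose $0<t<R_{\rm opt}(\delta)$ with $\alpha>R_T/(2t)$. Take $\tau=1$ and $\Omega=1+\sqrt{(\log n)/t}$. Lemma 3 gives separation at least $n^{-R_T/(2t)-o(1)}$. By Lemma 5,
$$2e_n(\hat T,\alpha,\rho)\ge\mathbb P(\boldsymbol\beta_\star\in U)-o(1).\tag{14}$$
Lemma 4 completes the proof. ∎

## Appendix C. Proof of Theorem 2

Choose $0<t<R_T$ and $r>R_{\rm opt}(\delta)$ with $\alpha<\frac12\min\{1,t/r\}$. Define
$$\|\varphi\|_t=\int_0^\infty|\varphi(\nu)|\,(1+\nu^{-2})\,e^{-t\nu^2/2}d\nu.$$
For small $\rho$, all the variances $s$ in Lemma 2 exceed $t$. Equations (7)–(10), with (8) used in both directions, give
$$|T(P')-T(P)|\le K\|\varphi_{P'}-\varphi_P\|_t\qquad(P,P'\in\mathcal P(\rho)).\tag{15}$$
All probability bounds below are uniform in $P$ and $\boldsymbol\beta_\star$.

**A preliminary fit.** By continuity, choose $d<d'<\delta$ and $r_1$ with $R_{\rm opt}(d)<r_1<r$. Split the sample into a block of size $n_1=\lfloor d'p\rfloor$ and two blocks of size $m\asymp n$.

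Since $P\ge(1-\rho)P_0$, we may regard each sample as clean, with noise $P_0$, independently with probability $1-\rho$. With probability tending to one, the first block has at most $2\rho n_1$ other samples.

For each set of at most $2\rho n_1$ indices, delete those samples and keep the first $\lfloor dp\rfloor$ that remain. This is possible for small $\rho$. Apply to them an estimator that attains risk $r_1$ under $P_0$. One of the deleted sets is the set of samples that are not clean, so the resulting list contains a vector of risk at most $r_1$ with probability tending to one.

The list has at most $e^{nH(2\rho)}$ elements, where $H$ is the binary entropy. For small $\rho$, Lemma 6 applied to the second block selects $\hat{\mathbf w}$ with
$$s:=\|\hat{\mathbf w}-\boldsymbol\beta_\star\|^2\le r$$
with probability tending to one. Condition on such a $\hat{\mathbf w}$.

**Deconvolution.** The residuals $z_i=y_i-\hat{\mathbf w}^T\mathbf x_i$ in the third block are independent copies of $Z_s$. Let $\hat s$ be $m^{-1}\sum_iz_i^2-\sigma^2$, clipped to $[0,r]$. The fourth-moment bound gives
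$$\mathbb E|\hat s-s|\le Kn^{-1/2},\qquad\operatorname{Var}(\cos\nu z_i)\le K\nu^4.$$
With $\Omega^2=(\log n)/r$, define
$$\tilde\varphi(\nu)=\mathbf 1_{\{\nu\le\Omega\}}\,e^{\hat s\nu^2/2}\,\frac1m\sum_i\cos\nu z_i.$$
Since $\mathbb E\cos\nu z_i=\varphi_P(\nu)e^{-s\nu^2/2}$, for $\nu\le\Omega$ we have
$$\mathbb E|\tilde\varphi(\nu)-\varphi_P(\nu)|\le Kn^{-1/2}\nu^2e^{r\nu^2/2}.$$
Consequently,
$$\mathbb E\|\tilde\varphi-\varphi_P\|_t\le\frac K{\sqrt n}\int_0^\Omega(1+\nu^2)e^{(r-t)\nu^2/2}d\nu+Ke^{-t\Omega^2/2}\le K(\log n)^{3/2}\,n^{-\frac12\min\{1,t/r\}}.$$

From a countable subset of $\mathcal P(\rho)$ that is dense for this norm, choose $\tilde P$ minimizing $\|\tilde\varphi-\varphi_{\tilde P}\|_t$ to within $1/n$. Output $\hat T=T(\tilde P)$. By (15),
$$|\hat T-T(P)|\le K\big(2\|\tilde\varphi-\varphi_P\|_t+1/n\big),$$
and Markov's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 3

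Let $\mathbf X$ be the $p\times\lfloor dp\rfloor$ feature matrix. First give $\boldsymbol\beta_\star$ the prior $\mathcal N(0,\beta^2\mathbf I_p/p)$. The posterior is Gaussian with covariance
$$\boldsymbol\Sigma=(p\mathbf I_p/\beta^2+\mathbf X\mathbf X^T/\sigma^2)^{-1}\preceq\beta^2\mathbf I_p/p.$$
By the Marchenko–Pastur law, $\operatorname{tr}\boldsymbol\Sigma$ converges in probability to the positive root $r$ of
$$1/r=1/\beta^2+d/(\sigma^2+r).$$
This root is (5) with $d$ in place of $\delta$.

Fix $\zeta>0$ and condition on $\mathbf X$ with $|\operatorname{tr}\boldsymbol\Sigma-r|\le\zeta$ and $\|\mathbf X\|\le K\sqrt p$. These conditions hold with probability tending to one. By Gaussian concentration, the posterior mean has risk outside $[r-2\zeta,r+2\zeta]$ with probability at most $e^{-cp}$. By Anderson's inequality, every estimator then has risk below $r-2\zeta$ with probability at most $e^{-cp}$.

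For large $p$, the shell $\beta\le\|\boldsymbol\beta_\star\|\le\beta+p^{-2}$ has prior mass at least $p^{-2}$. Both probabilities therefore remain $o(1)$ after conditioning on it. Projecting the shell radially onto the sphere moves $\boldsymbol\beta_\star$ by at most $p^{-2}$, and changes the law of the responses by at most $\|\mathbf X\|p^{-2}/\sigma=o(1)$ in total variation.

Hence $R_{\rm opt}(d)=r$, which is continuous in $d$. Moreover, every estimator reaches any fixed smaller risk with probability tending to zero. Equation (12) now gives $\mathbb P(\boldsymbol\beta_\star\in U)\to1$, and (14) gives $\liminf e_n\ge1/2$. For $\alpha>1/2$, this bound was already shown in Appendix B. ∎

## Appendix E. Technical lemmas

**Lemma 6 (Validation).** *Let $0\le t_1<t_2$. Suppose that a finite list $\mathcal L$ contains a vector of risk at most $t_1$. Given $m$ fresh samples with symmetric noise of variance $\sigma^2$, one can select a vector of risk at most $t_2$ with probability at least $1-2|\mathcal L|e^{-cm}$, where $c=c(t_1,t_2,\sigma)>0$.*

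*Proof.* Maximize the empirical mean of $\cos((y-\mathbf w^T\mathbf x)/\sigma)$ over $\mathcal L$. Its expectation is
$$\varphi_P(1/\sigma)\exp\big(-\|\mathbf w-\boldsymbol\beta_\star\|^2/(2\sigma^2)\big).$$
Since $\cos x\ge1-x^2/2$, we have $\varphi_P(1/\sigma)\ge1/2$. The expectations at risks at most $t_1$ and above $t_2$ thus differ by at least a positive constant. Apply Hoeffding's inequality and a union bound. ∎

**Lemma 7 (Close pairs).** *Let $\pi$ be a probability measure on $\mathbb R^p$ and $\ell\ge2$ an integer. If every closed ball of radius $\sqrt t\,\ell/(\ell-1)$ meets $U$ in mass at most $\mu$, then*
$$\pi^{\otimes2}(\mathcal C(U))\le(2\ell\mu)^{1/\ell^2}.$$

*Proof.* Draw $\mathbf u_1,\dots,\mathbf u_\ell,\mathbf v_1,\dots,\mathbf v_\ell$ independently from $\pi$. Let $E$ be the event that every pair $(\mathbf u_i,\mathbf v_j)$ lies in $\mathcal C(U)$. Jensen's inequality, applied once to each group, gives
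$$\mathbb P(E)\ge\big(\pi^{\otimes2}(\mathcal C(U))\big)^{\ell^2}.$$
Write $\bar{\mathbf u}$ and $\bar{\mathbf v}$ for the group means. On $E$,
$$\frac1\ell\sum_i\|\mathbf u_i-\bar{\mathbf u}\|^2+\frac1\ell\sum_j\|\mathbf v_j-\bar{\mathbf v}\|^2\le\frac1{\ell^2}\sum_{i,j}\|\mathbf u_i-\mathbf v_j\|^2\le2t.$$
So one of the $2\ell$ points is within $\sqrt t$ of its group mean. That point lies in $U$ and is within $\sqrt t\,\ell/(\ell-1)$ of the mean of the other points in its group. For each fixed index, conditioning on those other points bounds the probability of this by $\mu$. Hence $\mathbb P(E)\le2\ell\mu$. ∎
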